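\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proofpart}[2]{\par\smallskip\noindent\emph{Part #1: #2.}}

\title{Fixed point sets of nonnegative neural networks\\ without primitivity}
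\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many neural networks with nonnegative weights and biases are monotonic and weakly scalable self-mappings of $\R^k_+$. Piotrowski, Cavalcante and Gabor showed that such a network has a fixed point if its nonlinear spectral radius is below one, and that its positive fixed points form an interval under a primitivity assumption. We drop both assumptions and describe the whole fixed point set, boundary included. We first characterize the fixed point sets of all continuous, monotonic and weakly scalable mappings. We prove that they have at most $2^k$ connected components, each of which is an absolute retract, and hence contractible. For networks with scalar activation functions, we give a necessary and sufficient spectral condition for a fixed point to exist. We identify the fixed point set with an explicit union of boxes determined by a labelled partial order, and we show that every such labelled order occurs. We also determine exactly when the fixed point iteration converges. These results settle two questions on autoencoders left open by those authors.
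\end{abstract}

\section{Introduction}\label{intro}
The inputs that an autoencoder reproduces without error are its fixed points, and a deep equilibrium layer is defined by a fixed point equation. In both settings one wants to know whether fixed points exist, what set they form, and whether iteration finds them. If the weights and biases are nonnegative, and the activation functions are monotonic and weakly scalable, then these questions belong to nonlinear Perron--Frobenius theory \citep{LN}.

This approach was developed by \citet{PCG}. They show that such a network $T$ has a fixed point if the spectral radius $\rho(T_\infty)$ of its asymptotic mapping is less than one, and that this condition is necessary under additional positivity assumptions. Their result on shape \citep[Section~3.4]{PCG}, which builds on \citet[Theorem~6.5.6]{LN}, states that the positive fixed points form an interval on a ray, and attract all positive orbits, if the mapping is lower- and upper-primitive at one of them. Trained nonnegative networks can have zero weights, so primitivity may fail and fixed points may lie on the boundary of the orthant. For two of their autoencoders, \citet[Sections~6.1.2 and 6.1.4]{PCG} could not determine the shape of the fixed point set, and they suggested that it is still an interval.

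A good deal is known in the \emph{interior} of the cone. There, a nonempty fixed point set is a nonexpansive retract for Thompson's metric (\citealp{Nus}; see also \citealp[Corollary~3.2]{Lins1}). \citet{Lins1} characterizes when it is nonempty and bounded in that metric, and \citet{Lins2} determines it up to isometry for real analytic mappings. For homogeneous mappings, \citet{AGV} prove that the fixed point sets are, in logarithmic coordinates, the closed additive cones that are lattices in the induced order. For convex monotonic mappings on open domains, and by symmetry for concave ones, \citet{AGL} describe the stable fixed points and their periods by a critical graph. Sufficient conditions for uniqueness in deep equilibrium models are given by \citet{GPC} and \citet{ST}. These results can be applied to one face of the orthant at a time, but they do not say how the fixed points in different faces fit together.

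Decomposing a reducible system into strongly connected classes is classical for nonnegative matrices \citep{Sch}. Antichains of classes enumerate the fixed points of conjunctive and disjunctive Boolean networks \citep{JLV} and the equilibria of SIS epidemic models \citep[Theorem~4.8]{DLZ}, and \citet{MCF} find segments of equilibria in saturated linear networks. We use the same decomposition. Our analysis covers all monotonic and weakly scalable scalar activation functions, for which isolated fixed points, continua and nonexistence can all occur.

Our results are arranged as follows.
\begin{enumerate}
\item Section~\ref{kc} fixes the terminology.
\item Section~\ref{maps} treats arbitrary continuous, monotonic and weakly scalable self-mappings of $\R^k_+$.
\begin{itemize}
\item Proposition~\ref{char} characterizes their fixed point sets.
\item Theorem~\ref{topo}, the first main result, is the unconditional form of the interval theorem: there are at most $2^k$ components, and each is an absolute retract with a least element.
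\end{itemize}
\item Section~\ref{nets} treats the networks of \citet[Section~3]{PCG}.
\begin{itemize}
\item Theorem~\ref{main}, the second main result, gives necessary and sufficient conditions for existence and for uniqueness, and it parametrizes all fixed points. Proposition~\ref{converse} is its converse.
\item Proposition~\ref{dyn} gives a necessary and sufficient condition for convergence of the fixed point iteration.
\end{itemize}
\item Section~\ref{app} applies the results to autoencoders and deep equilibrium models, and Section~\ref{frd} states what remains open.
\end{enumerate}

\section{Key concepts}\label{kc}
Inequalities, maxima, minima and suprema of vectors are coordinatewise. We write $x<y$ if $x\le y$ and $x\ne y$, and $x\ll y$ if $x_i<y_i$ for all $i$. A vector $x\gg0$ is \emph{positive}. Let $K=\R^k_+$ and $\supp x=\{i: x_i>0\}$. For $I\subseteq\{1,\dots,k\}$, put
\[
K_I=\{x\in K:\supp x\subseteq I\},\qquad K_I^\circ=\{x\in K:\supp x=I\}.
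\]
The indicator vector of $I$ is $\one_I$, and the vector of ones is $\one$. We keep the terminology of \citet{PCG}.

\begin{definition}
A continuous mapping $f\colon\R^s_+\to\R^p_+$ is an \emph{$(A_{0,1,2})$-mapping} if it is \emph{monotonic}, that is, $x\le y$ implies $f(x)\le f(y)$, and \emph{weakly scalable}, that is, $f(\mu x)\le\mu f(x)$ for all $x$ and all $\mu\ge1$.
\end{definition}

Together, monotonicity and weak scalability are equivalent to
\begin{equation}\label{key}
\forall\alpha\in[0,1]\qquad \alpha y\le x\ \Longrightarrow\ \alpha f(y)\le f(x).
\end{equation}
We also use (\ref{key}) for mappings that are discontinuous or defined on a subset of $K$. The $(A_{0,1,2})$-mappings are closed under composition, nonnegative linear combinations, finite maxima and minima, and locally uniform limits.

\begin{definition}
A set $X\subseteq\R^k$ is an \emph{absolute retract} if some continuous mapping $\R^k\to X$ is the identity on $X$. Two subsets of Euclidean spaces are \emph{isomorphic} if there is a homeomorphism between them that is monotonic and has a monotonic inverse.
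\end{definition}

An absolute retract is nonempty, closed, contractible and locally contractible. Each face $K_I$ is an absolute retract, and so is every retract of $K_I$. On a line, the absolute retracts are the nonempty closed intervals. The standard facts that we use are stated in Appendix~\ref{known}.

\section{Fixed points of $(A_{0,1,2})$-mappings}\label{maps}
We first determine which subsets of $K$ are fixed point sets of $(A_{0,1,2})$-mappings. We then use a retraction constructed along the way to find their shape.

\subsection{Characterization of fixed point sets}
\begin{definition}
For $S\subseteq K$, let $S^-$ be the closure of $\{\alpha s: 0\le\alpha\le1,\ s\in S\}$, and let $S^+=\{\mu s:\mu\ge1,\ s\in S\}$. We call $S$ \emph{interpolating} if the following holds. Whenever $P\subseteq S^-$ and $Q\subseteq S^+$ are nonempty and $p\le q$ for all $p\in P$, $q\in Q$, there is $s\in S$ with $p\le s\le q$ for all $p\in P$, $q\in Q$.
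\end{definition}

Let $D$ be the set of $x\in K$ that lie below an element of $S^+$. Equivalently, $x\in D$ if $\supp x\subseteq\supp s$ for some $s\in S$. The mapping $r$ below adapts the canonical retractions of \citet{AGV}. On the closed orthant it need not be continuous.

\begin{lemma}\label{retr}
Let $S$ be nonempty and interpolating. There are an $(A_{0,1,2})$-mapping $L\colon K\to K$ and a mapping $r\colon D\to S$ satisfying (\ref{key}) such that $L\le r$ on $D$ and $L(s)=r(s)=s$ for $s\in S$.
\end{lemma}
\begin{proof}
Put $L(x)=\sup\{p\in S^-:p\le x\}$. Then $L(x)\le x$, with equality on $S$, and $L$ satisfies (\ref{key}) because $\alpha S^-\subseteq S^-$ for $\alpha\in[0,1]$. As $\varepsilon\downarrow0$, the compact sets $\{p\in S^-:p\le x+\varepsilon\one\}$ decrease to $\{p\in S^-:p\le x\}$. Hence $L(x+\varepsilon\one)\to L(x)$, and $L$ is continuous by Fact~\ref{ext}.

For $x\in D$, interpolate between $\{p\in S^-:p\le x\}$ and $Q=\{q\in S^+:q\ge L(x)\}$. The resulting point $r(x)\in S$ is the least element of $Q$. In particular, $r(x)\ge L(x)$, and $r(s)=s$ on $S$. If $x,y\in D$ and $\alpha y\le x$ with $0<\alpha\le1$, then $L(y)\le\alpha^{-1}L(x)\le\alpha^{-1}r(x)\in S^+$. Thus $r(y)\le\alpha^{-1}r(x)$.
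\end{proof}

\begin{proposition}\label{char}
A set $S\subseteq K$ is the fixed point set of an $(A_{0,1,2})$-mapping $f\colon K\to K$ if and only if it is interpolating.
\end{proposition}
\begin{proof}
The empty set is interpolating and is the fixed point set of $x\mapsto x+\one$, so let $S\ne\emptyset$.

If $S=\Fix(f)$, then $f(p)\ge p$ on $S^-$ and $f(q)\le q$ on $S^+$. Given $P$ and $Q$, the point $a=\sup P$ satisfies $f(a)\ge a$. By Fact~\ref{iter}, its iterates increase to a fixed point that lies below every $q\in Q$.

Conversely, let $S$ be interpolating, and take $L$ and $r$ from Lemma~\ref{retr}. Let $y_1,y_2,\dots$ list the points of $D$ with rational coordinates, with repetitions allowed. The largest $\alpha\in[0,1]$ with $\alpha y_m\le x$ is
\[
\theta_m(x)=\min\big(\{1\}\cup\{x_i/(y_m)_i: i\in\supp y_m\}\big).
\]
The mappings $g_m(x)=\max\{L(x),\theta_m(x)r(y_m)\}$ are $(A_{0,1,2})$-mappings, and $L\le g_m\le r$ on $D$ by (\ref{key}). Choose $c_m>0$ with $\sum_m c_m=1$ and $\sum_m c_m\|r(y_m)\|<\infty$. Let $\mathcal N$ be the family of index sets contained in the support of no element of $S$. Define
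\begin{equation}\label{constr}
\phi(x)=\max_{I\in\mathcal N}\ \min_{i\in I}x_i,\qquad f(x)=\sum_m c_mg_m(x)+2\phi(x)\one,
\end{equation}
where $\phi=0$ if $\mathcal N$ is empty. The series converges locally uniformly, so $f$ is an $(A_{0,1,2})$-mapping. Note that $\phi(x)=0$ exactly when $x\in D$.

On $D$ we have $L\le f\le r$, so $S\subseteq\Fix(f)$. If $x\notin D$, then $\phi(f(x))\ge2\phi(x)>\phi(x)$, so $x$ is not fixed. Finally, let $x\in D$ be fixed, and put $s=r(x)\ge x$. Let $\alpha$ be the largest number in $[0,1]$ with $\alpha s\le x$, and suppose that $\alpha<1$. Choose $\beta\in(\alpha,1)$ and $m$ with $\beta x\le y_m\le x$. Then $g_m(x)\ge r(y_m)\ge\beta s$, while $g_j(x)\ge L(x)\ge\alpha s$ for every $j$. Therefore
\[
x=f(x)\ge\big(\alpha+c_m(\beta-\alpha)\big)s,
\]
contrary to the choice of $\alpha$. Hence $\alpha=1$ and $x=s\in S$.
\end{proof}

\subsection{The shape of fixed point sets}
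The next example shows that a connected fixed point set need not be the image of a retraction in the class $(A_{0,1,2})$. The argument that works in the interior is therefore not enough.

\begin{example}\label{ell}
The mapping $f(x)=(\min\{x_1,1\},\min\{x_1+x_2,1\})$ has
\[
\Fix(f)=(\{0\}\times[0,1])\cup([0,1]\times\{1\}).
\]
By (\ref{key}), an $(A_{0,1,2})$-mapping that fixes $(1,1)$ sends positive vectors to positive vectors. If its image lies in $\Fix(f)$, then by continuity the image lies in $[0,1]\times\{1\}$.
\end{example}

\begin{theorem}\label{topo}
Let $f\colon\R^k_+\to\R^k_+$ be an $(A_{0,1,2})$-mapping. Then:
\begin{enumerate}
\item Every connected component of $\Fix(f)$ is an absolute retract and has a least element.
\item The number of components equals the number of index sets $I$ for which $\Fix(f)\cap K_I^\circ$ has a least element. It is at most $2^k$, and every number from $0$ to $2^k$ occurs for some $f$.
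\end{enumerate}
\end{theorem}
\begin{proof}
Assume that $S=\Fix(f)$ is nonempty. By Proposition~\ref{char}, Lemma~\ref{retr} provides a mapping $r$. For each $I$ such that $S_I=S\cap K_I^\circ$ is nonempty, let $X_I\subseteq S$ be the closure of $S_I$, and put $B_I=X_I\setminus S_I$. Thus $B_I$ consists of the points of $X_I$ whose support is a proper subset of $I$.

\proofpart{1}{$X_I$ is an absolute retract}
Fix $s\in S_I$. Each $x\in K_I^\circ$ satisfies $\alpha s\le x\le\alpha^{-1}s$ for some $\alpha\in(0,1]$, and by (\ref{key}) so does $r(x)$. Hence $r$ maps $K_I^\circ$ onto $S_I$. By Fact~\ref{ext}, the restriction of $r$ to $K_I^\circ$ has a continuous extension $r_I$ to $K_I$ that satisfies (\ref{key}). By continuity, $r_I$ maps $K_I$ into $X_I$ and is the identity on $X_I$. So $X_I$ is an absolute retract, and $m_I=r_I(0)$ is its least element. It follows that
\begin{equation}\label{least}
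B_I=\emptyset\iff m_I\in S_I\iff S_I\text{ has a least element}.
\end{equation}

\proofpart{2}{$B_I$ is empty or an absolute retract}
Let $\mathcal H$ be the family of proper subsets $H$ of $I$ with $r_I(K_H)\subseteq K_H$. It is closed under intersections. For $H\in\mathcal H$, the mapping $r_I$ retracts $K_H$ onto $X_I\cap K_H$, so this set is an absolute retract.

Let $x\in B_I$ and $H=\supp x$. Every $y\in K_H$ satisfies $\alpha y\le x$ for some $\alpha\in(0,1]$, and then $\alpha r_I(y)\le r_I(x)=x$. Thus $H\in\mathcal H$, and we obtain
\[
B_I=\bigcup_{H\in\mathcal H}(X_I\cap K_H).
\]
The sets in this union form a finite family of absolute retracts that is closed under intersections. Fact~\ref{sum} gives the claim.

\proofpart{3}{Gluing the faces}
List the supports of the fixed points as $I_1,\dots,I_N$, in order of nondecreasing size. Put $Y_0=\emptyset$ and $Y_j=S_{I_1}\cup\dots\cup S_{I_j}$. With $I=I_j$, we have
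\[
Y_j=Y_{j-1}\cup X_I,\qquad Y_{j-1}\cap X_I=B_I.
\]
Suppose that $Y_{j-1}$ has finitely many components, each an absolute retract with a least element. If $B_I=\emptyset$, then $X_I$ is one further component of this kind. Otherwise, $B_I$ is connected by Part~2, so it lies in a single component $Z$ of $Y_{j-1}$, and $Z\cap X_I=B_I$. By Fact~\ref{sum}, $Z\cup X_I$ is an absolute retract. Since $m_I\in B_I\subseteq Z$, the least element of $Z$ is also least in $Z\cup X_I$. The other components are unchanged. Induction on $j$ and (\ref{least}) prove point~1 and the formula in point~2.

\proofpart{4}{Sharpness}
The mapping $x\mapsto x+\one$ has no fixed point. For $1\le c\le2^k$, take a family $\mathcal F$ of $c$ index sets that is closed under subsets. Let $S=\{\one_I:I\in\mathcal F\}$, and define $\phi$ by (\ref{constr}). The mapping $x\mapsto(\sqrt{x_1},\dots,\sqrt{x_k})+2\phi(x)\one$ has no fixed point outside $D$, as before. Its fixed points in $D$ are the $c$ points of $S$.
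\end{proof}

\begin{remark}
The interval theorem is the case in which the retract lies on a ray. A mapping $f$ is lower-primitive at a positive fixed point $u$ if every $y<u$ near $u$ has an iterate $\ll u$, and upper-primitivity is the dual property. Suppose that $v$ is a positive fixed point off the ray through $u$, and let $\varepsilon>0$ be small. If $\mu=\max_i v_i/u_i\ge1$, then $y=\max\{v/\mu,(1-\varepsilon)u\}$ satisfies $y<u$, $f(y)\ge y$, and $y_i=u_i$ for some $i$. This contradicts lower-primitivity. If $\mu<1$, then $\min\{v/\alpha,(1+\varepsilon)u\}$, with $\alpha=\min_i v_i/u_i$, contradicts upper-primitivity in the same way. Under both assumptions, the positive fixed points therefore lie on a ray, and they form an interval by Part~1.
\end{remark}

\begin{remark}
Theorem~\ref{topo} needs weak scalability, as $x\mapsto x+\sin x$ shows. It also depends on the cone. The square root is continuous, monotonic and weakly scalable on the cone of real positive semidefinite $2\times2$ matrices, and one component of its fixed point set is the circle of rank-one projections.
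\end{remark}

\section{Fixed points of $(A_{0,1,2})$-neural networks}\label{nets}
We now work under the standing assumption of \citet[Section~3]{PCG}.

\begin{assumption}\label{ass}
The network is $T=T_n\circ\dots\circ T_1$, where $T_i\colon\R_+^{k_{i-1}}\to\R_+^{k_i}$ is given by $T_i(x)=\sigma_i(W_ix+b_i)$, and $k_0=k_n=k$. All $W_i$ and $b_i$ are nonnegative. Each $\sigma_i$ acts coordinatewise through scalar $(A_{0,1,2})$-functions, which may differ from neuron to neuron.
\end{assumption}

Let $w=\min_ik_i$ be the width of the narrowest layer. We first solve the fixed point equation on one strongly connected class of neurons (Lemma~\ref{class}). We then assemble the classes (Theorem~\ref{main}), and deduce the shape of $\Fix(T)$ and the behavior of the iterates.

\subsection{Classes of neurons and their spectral radii}
Let $V$ be the set of neurons in layers $1,\dots,n$, and identify layer $0$ with layer $n$. Neuron $v$ has activation function $\sigma_v$ and bias $b_v$. Let $M_{vu}$ be the weight from $u$ to $v$, taken to be zero unless $u$ is in the layer preceding that of $v$. Recording the outputs of all layers is an isomorphism from $\Fix(T)$ onto the set of solutions $z\in\R^V_+$ of
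\begin{equation}\label{sys}
z_v=\sigma_v\big((Mz)_v+b_v\big),\qquad v\in V.
\end{equation}
Its inverse is the projection onto layer $n$. We identify the two sets.

If $\sigma_v$ vanishes at a positive number, then it vanishes identically by (\ref{key}). We replace each such neuron by one with the identity activation function, zero bias and zero incoming weights. This does not change $T$, and now $\sigma_v(t)>0$ for all $t>0$ and all $v$. The \emph{gain} $\gamma_v(t)=\sigma_v(t)/t$ is positive and nonincreasing. Denote its limits at $0$ and at $\infty$ by $\gamma_v^0\in(0,\infty]$ and $\gamma_v^\infty\in[0,\infty)$.

\begin{definition}
Draw an edge $u\to v$ if $M_{vu}>0$. A \emph{class} is a strongly connected component of this graph that contains a cycle, where loops count as cycles. For distinct classes, we write $C\prec C'$ if $C'$ is reachable from $C$. With $M_C$ the principal submatrix of $M$ on $C$, put
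\[
\rho_0(C)=\rho\big(\diag(\gamma^0_v)_{v\in C}M_C\big),\qquad \rho_\infty(C)=\rho\big(\diag(\gamma^\infty_v)_{v\in C}M_C\big).
\]
Here $\rho$ is the spectral radius of a matrix, and $\rho_0(C)=\infty$ if $\gamma_v^0=\infty$ for some $v\in C$.
\end{definition}

Each class meets every layer, so there are at most $w$ classes. For an input $h\in\R^C_+$, let
\[
E_C(h)=\big\{y\in\R^C_+:\ y_v=\sigma_v((M_Cy)_v+h_v)\text{ for all }v\in C\big\}.
\]

\begin{lemma}\label{class}
Let $C$ be a class. Then:
\begin{enumerate}
\item If $h\ne0$, then $E_C(h)$ is nonempty if and only if $\rho_\infty(C)<1$. In that case it consists of one positive vector $e_C(h)$.
\item $E_C(0)=\{\lambda a_C:\lambda\in J_C\}$ for a vector $a_C\gg0$ and a closed set $J_C\subseteq\R_+$. The set $J_C\setminus\{0\}$ is empty or an interval, possibly a single point. We have $0\in J_C$ if and only if $\sigma_v(0)=0$ for all $v\in C$.
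\item $J_C\setminus\{0\}$ is nonempty if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $\rho_\infty(C)<1<\rho_0(C)$;
\item[(b)] $\rho_0(C)=1$, and every gain in $C$ is constant near $0$;
\item[(c)] $\rho_\infty(C)=1$, and every gain in $C$ is constant near $\infty$.
\end{enumerate}
\item If $\rho_\infty(C)<1$, then $J_C$ is nonempty and compact. With $e_C(0)=(\max J_C)a_C$, the mapping $e_C$ is continuous and monotonic on $\R^C_+$.
\item If some gain in $C$ is strictly decreasing, then $J_C$ has at most one positive element.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{pf}. We fix one choice of $a_C$ and $J_C$ for each class.

\subsection{Existence, uniqueness and parametrization of fixed points}
\begin{definition}
A neuron $v$ is a \emph{seed} if $\sigma_v(b_v)>0$. A class $C$ is \emph{driven} if it contains a neuron with positive bias or is reachable from a seed outside $C$. Otherwise it is \emph{free}. A free class $C$ is \emph{essential} if $J_C$ has at least two elements and $\rho_\infty(C')<1$ for all $C'\succ C$. The set of essential classes, ordered by $\prec$, is denoted by $\cP$.
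\end{definition}

We will use two immediate observations. Every successor of a driven class is driven. If $0\notin J_C$, then $C$ contains a seed, so again every successor of $C$ is driven.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, $T$ has a fixed point if and only if
\begin{equation}\label{E}
\rho_\infty(C)<1\text{ for every driven class }C,\quad\text{and}\quad J_C\ne\emptyset\text{ for every free class }C.
\end{equation}
In this case, $\Fix(T)$ is isomorphic to
\begin{equation}\label{Lam}
\Lambda=\Big\{\lambda\in\prod_{C\in\cP}J_C:\ \text{if }C\prec C'\text{ and }\lambda_C>0,\text{ then }\lambda_{C'}=\max J_{C'}\Big\},
\end{equation}
where an empty product is a point. The fixed point is unique if and only if $\cP=\emptyset$.
\end{theorem}
\begin{proof}
For $z\in\R^V_+$, let $z_C$ be its restriction to a class $C$, and let $h_C(z)\in\R^C_+$ have the coordinates $b_v+\sum_{u\notin C}M_{vu}z_u$. The equations (\ref{sys}) on $C$ say that $z_C\in E_C(h_C(z))$.

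\proofpart{1}{The input of a class}
At a neuron $v$ where (\ref{sys}) holds, we have
\begin{equation}\label{pos}
z_v>0\iff v\text{ is a seed, or }z_u>0\text{ for some }u\to v.
\end{equation}
Suppose that (\ref{sys}) holds at all neurons outside $C$ from which $C$ is reachable. We claim that
\begin{equation}\label{input}
h_C(z)\ne0\iff C\text{ is driven, or }z_{C'}\ne0\text{ for some class }C'\prec C.
\end{equation}
The implication from right to left holds because, by (\ref{pos}), positivity propagates along a path until the path enters $C$. Conversely, let $C$ be free and $h_C(z)\ne0$. Some $u\notin C$ with $z_u>0$ has an edge into $C$. Neither $u$ nor any of its ancestors is a seed, so (\ref{pos}) lets us move backward indefinitely through neurons with positive values. We eventually traverse a cycle, which lies in a class $C'\prec C$ with $z_{C'}\ne0$.

\proofpart{2}{From fixed points to parameters}
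Let $z$ solve (\ref{sys}). By (\ref{input}) and Lemma~\ref{class}, every driven class has $\rho_\infty(C)<1$. For a free class, either $h_C(z)=0$ and $z_C\in E_C(0)$, or $h_C(z)\ne0$ and $\rho_\infty(C)<1$. In both cases $J_C\ne\emptyset$. Thus (\ref{E}) is necessary, and we assume it from now on.

For each free class, define the continuous and monotonic function
\begin{equation}\label{Psi}
\Psi_C(z)=\min\Big\{\sup J_C,\ \min_{v\in C}\frac{z_v}{(a_C)_v}\Big\}.
\end{equation}
If $z$ solves (\ref{sys}) and $\lambda=\Psi(z)$, then Lemma~\ref{class} leaves two possibilities for a free class:
\begin{align}
&h_C(z)=0,\quad \lambda_C\in J_C,\quad z_C=\lambda_Ca_C;\label{alt1}\\
&h_C(z)\ne0,\quad \rho_\infty(C)<1,\quad \lambda_C=\max J_C,\quad z_C=e_C(h_C(z)).\label{alt2}
\end{align}
In (\ref{alt2}) we used $e_C(h)\ge e_C(0)$. Let $\Lambda'$ be the set of $\lambda\in\prod_{C\text{ free}}J_C$ with the following property: whenever $\lambda_C>0$ and $C'\succ C$, we have $\rho_\infty(C')<1$ and, if $C'$ is free, $\lambda_{C'}=\max J_{C'}$. Since $\Psi_C(z)>0$ implies $z_C\ne0$, it follows from (\ref{input}) that $\Psi(z)\in\Lambda'$.

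\proofpart{3}{From parameters to fixed points}
Put $\Delta_C(h)=e_C(h)-e_C(0)$ if $\rho_\infty(C)<1$, and $\Delta_C(h)=0$ otherwise. Given $\lambda\in\Lambda'$, define $z=\Phi(\lambda)$ on the strongly connected components in a topological order by
\begin{equation}\label{Phi}
\begin{aligned}
z_v&=\sigma_v((Mz)_v+b_v)&&\text{if $v$ belongs to no class},\\
z_C&=e_C(h_C(z))&&\text{if $C$ is driven},\\
z_C&=\lambda_Ca_C+\Delta_C(h_C(z))&&\text{if $C$ is free}.
\end{aligned}
\end{equation}
Each right-hand side involves only earlier components. By Lemma~\ref{class}, point~4, the mapping $\Phi$ is nonnegative, continuous and monotonic. By (\ref{input}), (\ref{alt1}) and (\ref{alt2}), every solution $z$ of (\ref{sys}) satisfies (\ref{Phi}) with $\lambda=\Psi(z)$. Hence $\Phi(\Psi(z))=z$.

We show, by induction along the same order, that $z=\Phi(\lambda)$ solves (\ref{sys}) and that $\Psi(z)=\lambda$. Neurons outside the classes need no argument, and driven classes are covered by (\ref{input}). Let $C$ be free. If $h_C(z)=0$, then (\ref{alt1}) holds. Otherwise, (\ref{input}) lets us choose a class $C'$ that is minimal among the predecessors of $C$ with $z_{C'}\ne0$. This class is free, and $h_{C'}(z)=0$ by (\ref{input}). Thus $z_{C'}=\lambda_{C'}a_{C'}$ and $\lambda_{C'}>0$. The definition of $\Lambda'$ gives $\rho_\infty(C)<1$ and $\lambda_C=\max J_C$, so (\ref{alt2}) holds. In both cases $z_C\in E_C(h_C(z))$ and $\Psi_C(z)=\lambda_C$. Therefore $\Psi$ is an isomorphism from $\Fix(T)$ onto $\Lambda'$.

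\proofpart{4}{Removing the inessential classes}
If $C$ is free but not essential, then $\lambda_C=\min J_C$ throughout $\Lambda'$, because either $J_C$ is a point or $\lambda_C$ must vanish. Conversely, extend $\lambda\in\Lambda$ by these values, and suppose that $\lambda_C>0$ and $C\prec C'$. If $C$ is not essential, then $0\notin J_C$, so $C'$ is driven and $\rho_\infty(C')<1$. If $C$ is essential, then $\rho_\infty<1$ for $C'$ and all its successors. So, if $C'$ is free, it is either essential or has a one-point set $J_{C'}$. In either case $\lambda_{C'}=\max J_{C'}$.

The extension thus lies in $\Lambda'$, and the projection $\Lambda'\to\Lambda$ is an isomorphism. The point $(\min J_C)_{C\in\cP}$ belongs to $\Lambda$, so (\ref{E}) is sufficient. If $\cP\ne\emptyset$, raising the coordinate of a maximal element of $\cP$ gives a second point.
\end{proof}

For concave activation functions, the existence criterion takes a simpler form.

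\begin{corollary}\label{conc}
Suppose, in addition, that all activation functions are concave on $\R_+$. Then $T$ has a fixed point if and only if $\rho_\infty(C)<1$ for every class that contains a seed or is reachable from one.
\end{corollary}
\begin{proof}
These classes are the driven ones and the free ones that contain a neuron $v$ with $\sigma_v(0)>0$. All other classes have $0\in J_C$. A concave function with $\sigma_v(0)>0$ has a strictly decreasing gain, and $\gamma_v^0=\infty$. By Lemma~\ref{class}, a class containing such a neuron has $J_C\ne\emptyset$ exactly when $\rho_\infty(C)<1$.
\end{proof}

\begin{remark}
Let $\Gamma_i$ be the diagonal matrix of the numbers $\gamma_v^\infty$ in layer $i$. Taking limits layer by layer gives
\[
T_\infty(x)=\lim_{t\to\infty}T(tx)/t=\Gamma_nW_n\cdots\Gamma_1W_1x.
\]
The matrix $(\diag(\gamma^\infty)M)^n$ is block diagonal, and its blocks are the cyclic rearrangements of this product. Hence $\rho(T_\infty)=\max_C\rho_\infty(C)^n$, with value $0$ if there is no class. The sufficient condition $\rho(T_\infty)<1$ of \citet[Section~3.3]{PCG} thus constrains every class, whereas (\ref{E}) constrains only those that a seed can reach.
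\end{remark}

\subsection{The shape of fixed point sets of networks}
Call a finite partially ordered set $\cP$ \emph{labelled} if each $C\in\cP$ carries a closed set $J_C\subseteq\R_+$ such that:
\begin{itemize}
\item $J_C$ has at least two elements, and $J_C\setminus\{0\}$ is an interval, possibly a point;
\item if $C\prec C'$, then $0\in J_C$ and $J_{C'}$ is bounded.
\end{itemize}
The essential classes of a network form a labelled order with at most $w$ elements. The next result shows that there is no other restriction, so Theorem~\ref{main} lists exactly the possible shapes.

\begin{proposition}\label{converse}
For every nonempty labelled order $\cP$, there is a one-layer network of width $|\cP|$ that satisfies Assumption~\ref{ass} and whose fixed point set is isomorphic to (\ref{Lam}).
\end{proposition}
\begin{proof}
Let $0\le c_0\le c_1\le\infty$ be the endpoints of $J_C\setminus\{0\}$, and put
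\[
\sigma_C(t)=\begin{cases}\min\{c_1,\max\{t,\min\{2t,c_0\}\}\}&\text{if }0\in J_C,\\ \min\{c_1,\max\{t,c_0\}\}&\text{if }0\notin J_C.\end{cases}
\]
This is an $(A_{0,1,2})$-function with fixed point set $J_C$. Define $T(x)_C=\sigma_C(x_C+\sum_{C'\prec C}x_{C'})$. The classes are the single neurons, ordered as in $\cP$. Only maximal elements can be seeds, so all classes are free. A class with a predecessor has a bounded activation function, and hence $\rho_\infty=0$. All classes are therefore essential, and Theorem~\ref{main} applies.
\end{proof}

For an antichain $\cQ\subseteq\cP$, possibly empty, let $\Lambda_\cQ$ be the following box. The coordinate $\lambda_C$ ranges over $J_C$ if $C\in\cQ$, equals $\max J_C$ if $C$ succeeds an element of $\cQ$, and equals $\min J_C$ otherwise. Let $\cP_0$ consist of the $C\in\cP$ for which $J_C$ is disconnected. Let $\cP_+$ consist of the free classes that have no predecessor among all classes and for which $J_C$ is infinite.

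\begin{corollary}\label{shape}
Suppose that Assumption~\ref{ass} holds and $\Fix(T)\ne\emptyset$. Then:
\begin{enumerate}
\item $\Fix(T)$ is a distributive lattice in the induced order, and $\Lambda=\bigcup_\cQ\Lambda_\cQ$. The topological dimension of $\Fix(T)$ is the largest size of an antichain of essential classes with infinite $J_C$. It is at most $w$.
\item The components of $\Fix(T)$ are in bijection with the antichains of $\cP_0$. There are at most $2^w$ of them.
\item $\Fix(T)$ is homeomorphic to an interval or a point if and only if $\cP$ is a chain and $\cP_0=\emptyset$.
\item If $T$ has a positive fixed point, then the set of positive fixed points is isomorphic to $\prod_{C\in\cP_+}(J_C\setminus\{0\})$ through the coordinates $\Psi_C$.
\end{enumerate}
\end{corollary}
\begin{proof}
1) The set $\Lambda$ is closed under coordinatewise maxima and minima. It contains each $\Lambda_\cQ$, and each $\lambda\in\Lambda$ lies in the box given by the minimal elements of its support. The dimension of a finite union of closed boxes is the largest of their dimensions.

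2) The set $U(\lambda)=\{C\in\cP_0:\lambda_C>0\}$ is an upper set of $\cP_0$, and it is locally constant in $\lambda$. Let $U$ be any upper set of $\cP_0$, and let $\cQ$ be its antichain of minimal elements. Define $\eta\in\Lambda_\cQ$ by $\eta_C=\min(J_C\setminus\{0\})$ for $C\in\cQ$. Then $U(\eta)=U$. If also $U(\lambda)=U$, then $\eta\le\lambda$ and $[\eta_C,\lambda_C]\subseteq J_C$ for all $C$.

Lower the coordinates of $\lambda$ to those of $\eta$ one at a time, treating predecessors first. While coordinate $C$ moves, its predecessors are zero, because $\eta\in\Lambda$ and $\eta_C<\lambda_C$. Its successors are at their maxima, because $\lambda_C>0$. The path therefore stays in $\Lambda$, and each $U$ corresponds to exactly one component.

3) Necessity follows from points 1 and 2. Conversely, under these conditions $\Lambda$ is connected and totally ordered. The sum of the coordinates then maps it isometrically, for the $\ell_1$ distance, onto a connected subset of $\R$.

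4) Every class meets the output layer, so a positive fixed point has $z_C\ne0$ for all classes. By (\ref{pos}), all solutions with this property have the same support, so all of them give positive fixed points. By (\ref{input}), the property holds exactly when $\lambda_C>0$ for every free class without predecessors. All other free classes then have $\lambda_C=\max J_C$. Since one such $\lambda$ lies in $\Lambda'$, all of them do. The factors $J_C\setminus\{0\}$ with $J_C$ finite are points and can be dropped.
\end{proof}

\begin{example}
If all labels are $[0,1]$, then Proposition~\ref{converse} uses only the capped ReLU. A chain of two classes gives Example~\ref{ell}, and an antichain of $w$ classes gives a cube of dimension $w$. One class below two incomparable ones gives a square with a segment attached at a corner. In general, these labels give the cubical complex associated with a partial order; see \citet{AOS}.
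\end{example}

\subsection{Convergence of the fixed point iteration}
The length of every cycle is a multiple of $n$. Let $nd_C$ be the greatest common divisor of the cycle lengths in a class $C$. The case $\ell=1$ below is the exact condition for convergence of the fixed point iteration.

\begin{proposition}\label{dyn}
Suppose that Assumption~\ref{ass} holds and $\Fix(T)\ne\emptyset$, and let $\ell\ge1$ be an integer. Then $\sum_Cd_C\le w$, and:
\begin{enumerate}
\item The sequence $(T^{\ell m}(x))_m$ converges for every $x$ with bounded orbit if and only if $d_C$ divides $\ell$ for all $C\in\cP$.
\item If $T$ has a positive fixed point, then $(T^{\ell m}(x))_m$ converges for every $x\gg0$ if and only if $d_C$ divides $\ell$ for all $C\in\cP_+$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Fact~\ref{per}, convergence in point~1 means that $T^\ell$ fixes every periodic point. In point~2, (\ref{key}) keeps each positive orbit between two positive multiples of a positive fixed point. Convergence there means that $T^\ell$ fixes every positive periodic point.

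Every periodic point is fixed by $T^p$ for some common multiple $p$ of all $d_C$. For such $p$, regard $T^p$ as a network with neurons $V\times\mathbb Z_p$. An edge $u\to v$ gives edges $(u,j)\to(v,j+1)$ if $v$ is in the first layer, and edges $(u,j)\to(v,j)$ otherwise. On $\Fix(T^p)$, the mapping $T$ acts by shifting $j$ by one. Paths project to paths, and a path can be lifted with a prescribed initial or terminal index $j$.

A closed walk of length $nm$ through $v$ lifts to a walk from $(v,j)$ to $(v,j+m)$. Its $p$-fold repetition lifts to a closed walk. For $v\in C$, the residues of the possible $m$ form the subgroup of $\mathbb Z_p$ generated by $d_C$. Hence $C\times\mathbb Z_p$ splits into $d_C$ classes, which the shift permutes cyclically. No path joins two of them, since its projection would stay in $C$, and all its edges would then lie on closed walks. Every class of $T^p$ is such a lift. As $T^p$ has a layer of width $w$, we get $\sum_Cd_C\le w$.

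Let $\tilde C$ be a lift of $C$, with projection $\pi\colon\tilde C\to C$. Then $M_{\tilde C}(y\circ\pi)=(M_Cy)\circ\pi$ for $y\in\R^C$. Consequently, the powers of the matrices defining $\rho_\infty$ have the same row sums for $C$ and $\tilde C$, so $\rho_\infty(\tilde C)=\rho_\infty(C)$. Likewise, $\rho_0(\tilde C)=\rho_0(C)$. By Lemma~\ref{class}, both or neither of $E_C(0)$ and $E_{\tilde C}(0)$ contain a positive vector. We may thus take $a_{\tilde C}=a_C\circ\pi$ and $J_{\tilde C}=J_C$. By lifting and projecting paths, $\tilde C$ is driven, is essential, or belongs to the set $\cP_+$ of $T^p$ exactly when $C$ has the corresponding property.

By (\ref{Psi}), $T$ cyclically permutes the $d_C$ coordinates $\Psi_{\tilde C}$ attached to a free class $C$. A fixed point of $T^p$ is determined by its coordinates over $\cP$, and a positive one by those over $\cP_+$. The divisibility conditions are therefore sufficient.

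Conversely, let $C\in\cP$ in point~1, or $C\in\cP_+$ in point~2. Its lifts form an antichain. By Corollary~\ref{shape}, points~1 and~4, their coordinates can be chosen independently from a set with at least two elements. Make one of them different from all the others. The resulting periodic point is fixed by $T^\ell$ only if $d_C$ divides $\ell$.
\end{proof}

\section{Applications}\label{app}
\subsection{Autoencoders}
Consider the setting of \citet[Section~6.1.2]{PCG}, in which all activation functions are $\tanh$. The gain decreases strictly from $1$ to $0$, so (\ref{E}) holds. By Lemma~\ref{class}, the essential classes are those that satisfy $\rho(M_C)>1$ and neither contain nor are reachable from a neuron with positive bias. Each has a two-point set $J_C$. The fixed point set is therefore \emph{finite}, with one point for each antichain of essential classes, as in the epidemic model of \citet{DLZ}. At most one fixed point is positive. The set is an interval only when it is a single point. For example, $x\mapsto\tanh(2\tanh x)$, applied coordinatewise, has $2^k$ fixed points.

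In \citet[Section~6.1.4]{PCG}, all activation functions are ReLU and $\rho(T_\infty)<1$. Then $\rho_0(C)=\rho_\infty(C)<1$ and $J_C=\{0\}$ for every class, so there is exactly one fixed point. This can also be seen directly, since $T$ is affine on $K$. Distinct numerical limits of this network are approximations of the same point. Thus neither autoencoder has a nondegenerate interval of fixed points.

\subsection{Deep equilibrium models}
Suppose that the input of an implicit layer enters a network satisfying Assumption~\ref{ass} through the biases. By Theorem~\ref{main}, the layer has a uniquely defined output exactly when (\ref{E}) holds and no class is essential. The quantities $\rho_0(C)$, $\rho_\infty(C)$ and $J_C$ do not depend on the biases. Hence existence, uniqueness and the isomorphism type of the fixed point set depend on the input only through the set of biases that vanish.

\section{Future research directions}\label{frd}
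Section~\ref{maps} applies to any $(A_{0,1,2})$-architecture, including networks with max-pooling or min-pooling. The criteria for existence and convergence in Section~\ref{nets} use scalar activation functions, and we do not have analogous graph criteria for general mappings. We also give no convergence rates. Negative biases can destroy weak scalability, and the resulting fixed point sets lie outside the scope of both main theorems.

\section{Conclusion}
Without primitivity, the fixed point set of a continuous, monotonic and weakly scalable self-mapping of the orthant is a finite disjoint union of absolute retracts. For a network with nonnegative weights and biases and scalar activation functions, it is determined by a labelled order on classes of neurons, and the narrowest layer bounds the size of that order. The same classes decide whether a fixed point exists, whether it is unique, and whether the iteration converges.

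\appendix
\section{Known results}\label{known}
\begin{fact}\label{iter}
Let $f\colon K\to K$ be continuous and monotonic. If $p\le q$, $p\le f(p)$ and $f(q)\le q$, then $f^m(p)$ increases to a fixed point between $p$ and $q$.
\end{fact}

\begin{fact}[{cf.\ \citealp[Theorem~3.10]{BNS}}]\label{ext}
If $g\colon K_I^\circ\to K$ satisfies (\ref{key}), then $\bar g(x)=\lim_{\varepsilon\downarrow0}g(x+\varepsilon\one_I)$ is a continuous extension of $g$ to $K_I$ that satisfies (\ref{key}).
\end{fact}
\begin{proof}
The limit is monotone, and (\ref{key}) passes to it. If $x\in K_I^\circ$, then $x\le x+\varepsilon\one_I\le(1+c\varepsilon)x$ for some $c$, so $\bar g(x)=g(x)$. Let $x_m\to x$ in $K_I$, $0<\alpha<1$ and $\varepsilon>0$. For large $m$ we have $\alpha x\le x_m\le x+\varepsilon\one_I$, and hence $\alpha\bar g(x)\le\bar g(x_m)\le g(x+\varepsilon\one_I)$. This proves continuity.
\end{proof}

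\begin{fact}[{Sum theorem; see \citealp[Chapter~IV]{Bor}}]\label{sum}
Let $X_1,\dots,X_m\subseteq\R^k$, with $m\ge1$. If the intersection of every nonempty subfamily is an absolute retract, then so is $X_1\cup\dots\cup X_m$.
\end{fact}
\begin{proof}
By induction, it suffices to treat $m=2$. Let $R_0,R_1,R_2$ retract $\R^k$ onto $X_1\cap X_2$, $X_1$, $X_2$. Let $F_i$ be the closed set of points at least as close to $X_i$ as to the other set, and put $F_0=F_1\cap F_2$. Then $X_i\subseteq F_i$ and $F_0\cap X_i=X_1\cap X_2$. By Tietze's theorem, there is a continuous $g_i\colon\R^k\to\R^k$ that equals $R_0$ on $F_0$ and the identity on $X_i$. The mapping equal to $R_i\circ g_i$ on $F_i$ retracts $\R^k$ onto $X_1\cup X_2$.
\end{proof}

\begin{fact}[{Perron--Frobenius; see \citealp[Chapter~2]{BP}}]\label{PF}
An irreducible nonnegative matrix $N$ has a positive eigenvector for $\rho(N)$. If $0\le N'\le N$ and $N'\ne N$, then $\rho(N')<\rho(N)$. If $y\gg0$ and $Ny\le y$, then $\rho(N)\le1$, with equality exactly when $Ny=y$.
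\end{fact}

\begin{fact}[{\citealp[Theorem~2.1]{AGLN}}]\label{per}
If $f\colon K\to K$ is an $(A_{0,1,2})$-mapping and the orbit of $x$ is bounded, then there is a periodic point $\xi$, of least period $p$, such that $f^{pm}(x)\to\xi$ as $m\to\infty$.
\end{fact}

\section{Proof of Lemma \ref{class}}\label{pf}
The proof uses the classical comparison of solutions along rays, in the manner of \citet{Kra}. Let $F_h$ be the $(A_{0,1,2})$-mapping with coordinates $\sigma_v((M_Cy)_v+h_v)$, so that $E_C(h)=\Fix(F_h)$. The matrix $M_C$ is irreducible and has no zero row. Positivity propagates along edges, so every element of $E_C(h)$ is zero or positive, and it is positive if $h\ne0$.

\proofpart{1}{Comparison of positive solutions}
Let $y,y'\in E_C(h)$ be positive and distinct. After exchanging them if necessary, $\mu=\max_vy'_v/y_v>1$. Put $t=M_Cy+h\gg0$ and $t'=M_Cy'+h\le\mu t$. Let $v$ satisfy $y'_v=\mu y_v$. If $t'_v<\mu t_v$, then (\ref{key}) gives $y'_v\le\max\{1,t'_v/t_v\}\,y_v<\mu y_v$, which is false. Hence
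\[
0=\mu t_v-t'_v=\sum_{u\in C}M_{vu}(\mu y_u-y'_u)+(\mu-1)h_v.
\]
All terms are nonnegative. Thus $h_v=0$, and $y'_u=\mu y_u$ for every $u\in C$ with $u\to v$. By strong connectivity, $h=0$ and $y'=\mu y$. This proves uniqueness in point~1. It also gives $\gamma_v(t_v)=\gamma_v(\mu t_v)$ for all $v\in C$, which proves point~5.

For $1\le\nu\le\mu$, we have $\nu y=(\nu/\mu)F_0(y')\le F_0(\nu y)\le\nu y$. So the positive elements of $E_C(0)$ form an interval on a ray. Choose $a_C$ on this ray, or $a_C=\one$ if there are no such elements. Since $E_C(0)$ is closed, point~2 follows.

\proofpart{2}{Necessary conditions}
Let $y\in E_C(h)$ be positive, and put $t=M_Cy+h$ and $N=\diag(\gamma_v(t_v))M_C$. Then $y=Ny+\diag(\gamma_v(t_v))h$. By Fact~\ref{PF}, $\rho(N)<1$ if $h\ne0$, and $\rho(N)=1$ if $h=0$. Moreover,
\[
\rho_\infty(C)\le\rho(N)\le\rho_0(C).
\]
By the same fact, equality on the left forces $\gamma_v(t_v)=\gamma_v^\infty$ for all $v$, so every gain is constant near $\infty$. Equality on the right forces every gain to be constant near $0$. This proves necessity in points 1 and 3.

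\proofpart{3}{Sufficient conditions}
In case (b), small multiples of a positive eigenvector of $\diag(\gamma^0_v)M_C$ belong to $E_C(0)$. In case (c), all $\gamma_v^\infty$ are positive, and large multiples of a positive eigenvector of $\diag(\gamma^\infty_v)M_C$ belong to $E_C(0)$.

Let $\rho_\infty(C)<1$. Choose $\delta_v>\gamma_v^\infty$ such that $\kappa=\rho(\diag(\delta)M_C)<1$, and let $q\gg0$ be a corresponding eigenvector. For every $h$ and all sufficiently large $R$,
\begin{equation}\label{super}
F_h(Rq)\le\kappa Rq+\diag(\delta)h\le Rq.
\end{equation}
By Fact~\ref{iter}, applied to $0$ and $Rq$, the set $E_C(h)$ is nonempty. This completes point~1.

If also $\rho_0(C)>1$, choose finite $0<\delta'_v<\gamma_v^0$ with $\rho(\diag(\delta')M_C)\ge1$. This is possible also when some $\gamma_v^0$ is infinite, because $v$ lies on a cycle. For a corresponding eigenvector $p\gg0$ and small $\varepsilon>0$, we have $F_0(\varepsilon p)\ge\varepsilon p$. Fact~\ref{iter} gives a positive solution between $\varepsilon p$ and $Rq$. This completes point~3.

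\proofpart{4}{Dependence on the input}
Let $\rho_\infty(C)<1$. Then $J_C\ne\emptyset$ by Part~3. If $J_C$ were unbounded, letting $\lambda\to\infty$ in $F_0(\lambda a_C)/\lambda=a_C$ would give $\diag(\gamma_v^\infty)M_Ca_C=a_C$, which is impossible. So $J_C$ is compact, and $e_C(h)$ is the greatest element of $E_C(h)$ for every $h$.

If $h\le h'$, then $F_{h'}(e_C(h))\ge e_C(h)$. By (\ref{super}) and Fact~\ref{iter}, some element of $E_C(h')$ lies above $e_C(h)$. Thus $e_C$ is monotonic. If $h_m\to h$, then $e_C(h_m)$ is bounded by monotonicity, and its limit points belong to $E_C(h)$. For $h\ne0$, they equal $e_C(h)$ by uniqueness. For $h=0$, they lie above $e_C(0)$, and so they equal it. Hence $e_C$ is continuous, which proves point~4. \hfill$\blacksquare$

\end{document}
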